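# The Algebra of EL Ontologies Is as Hard as Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**. Casanova and Magalhães proposed to design ontologies by projection, union, intersection and difference of their theories, and studied these operations for DL-Lite. This paper determines the complexity of their algebra in EL, where logical implication normally takes polynomial time. The paper first proves a dichotomy for two finite ontologies over a common vocabulary with two roles that their constraints do not use: either one implies the other, or adding a suitable finite ontology to their intersection yields an undecidable theory. It then shows that implication for expressions with $d$ nested differences is $\Sigma^0_{d+1}$-complete, so that the full algebra is exactly as hard as true first-order arithmetic. When the ontologies in an expression are jointly cycle-restricted, implication is decidable, but Tower-complete. Finally, the paper shows that the whole algebra is decidable when theories are taken in the more expressive logic ALC.

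## 1 Introduction

In this paper, we ask whether one can still reason with ontologies after combining them as theories. Casanova and Magalhães (2018) describe an ontology by an expression that builds it from existing ones. They give procedures for a variant of DL-Lite and leave more expressive ontologies as future work. We address EL, the logic underlying OWL 2 EL, and ALC. The algebra turns out to be undecidable in EL and decidable in ALC.

Consider a designer who builds a mediated schema for two sources, $O_1$ and $O_2$. She takes the constraints that hold in both (Casanova et al., 2010) and adds some of her own, which gives

$$(O_1\cap O_2)\cup O_3 .$$

Membership in the theory of $O_1\cap O_2$ can be tested in polynomial time, by querying each source. We show that the theory of the whole expression may nevertheless be undecidable. This does not require specially designed sources. If their common vocabulary has two roles that their constraints do not use, then *every* two incomparable EL ontologies admit such an $O_3$. Hence no decidable extension of EL can represent their intersection in a form that remains correct when constraints are added.

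Suppose now that the designer also uses projection and difference. We show that each level of nesting of difference adds exactly one level of the arithmetical hierarchy. If the ontologies in the expression jointly imply no existential cycle, then implication is decidable, but not in elementary time.

The lower bounds rest on one mechanism. An intersection can copy a description of unbounded size while changing its labels, and union lets the copying repeat. The main technical task is to build models in which nothing else happens.

The remaining sections proceed as follows. Section 2 fixes the framework. Section 3 gives two examples. Section 4 develops the model construction. Section 5 states the results for EL, and Section 6 the result for ALC. Section 7 discusses related work, and Section 8 concludes. The appendix proves the theorems.

## 2 A Formal Framework

### 2.1 Basic Concepts

A *vocabulary* $V$ is a finite set of *classes* and *roles*. The *EL concepts* in $V$ are built from $\top$ and the classes by $C\sqcap D$ and $\exists r.C$. There is no bottom concept. *ALC concepts* also allow $\neg C$, with $\bot$, $\sqcup$ and $\forall$ as abbreviations. We work in EL, except in Section 6 and the proof of Theorem 4.

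An interpretation $I$ assigns a set $C^I$ of *instances* to each concept, in the usual way. It satisfies the *inclusion* $C\sqsubseteq D$ iff $C^I\subseteq D^I$.

An *ontology* is a pair $O=(V,\Sigma)$, where $\Sigma$ is a set of inclusions in $V$, its *constraints*. It is *finite* iff $\Sigma$ is. We write $O\models\sigma$ iff every model of $\Sigma$ satisfies $\sigma$. The *theory* $\tau[O]$ is the set of inclusions $\sigma$ in $V$ with $O\models\sigma$. Two ontologies are *comparable* iff one implies all constraints of the other, and *equivalent* iff each does.

### 2.2 The Operations and their Expressions

**Definition 1** (Casanova and Magalhães, 2018): Let $O_i=(V_i,\Sigma_i)$, for $i=1,2$, and let $W\subseteq V_1$.

(i) The *projection* is $\pi[W](O_1)=(W,\{\sigma\in\tau[O_1] : \sigma \text{ is in } W\})$.

(ii) The *union* is $O_1\cup O_2=(V_1\cup V_2,\ \Sigma_1\cup\Sigma_2)$.

(iii) The *intersection* is $O_1\cap O_2=(V_1\cap V_2,\ \tau[O_1]\cap\tau[O_2])$.

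(iv) The *difference* is $O_1-O_2=(V_1,\ \tau[O_1]-\tau[O_2])$. □

We omit their fifth operation, deprecation, which deletes listed constraints.

**Definition 2**: An *expression* is a term built with these operations from finite ontologies, its *leaves*. We identify it with the ontology it denotes. Its *difference depth* is the largest number of differences on a branch of the term. The *implication problem* asks, for an expression $E$ and an inclusion $\sigma$, whether $E\models\sigma$. □

### 2.3 Properties of EL

We use the following standard facts (Baader et al., 2005; Lutz and Wolter, 2010). We write $\mathit{tree}(C)$ for the description tree of $C$, viewed as an interpretation.

**Proposition 1** (Basic properties):

(i) $u\in C^I$ iff some homomorphism from $\mathit{tree}(C)$ to $I$ maps the root to $u$. Hence homomorphisms preserve concepts.

(ii) For the direct product, $C^{I\times J}=C^I\times C^J$. Hence an inclusion that holds in $I$ and $J$ holds in $I\times J$.

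(iii) Let $\mathcal D$ be a set of concepts that is closed under subconcepts and contains both sides of each constraint of $O$. The *canonical model* $J$ has domain $\mathcal D$, with $F\in A^J$ iff $O\models F\sqsubseteq A$, and $(F,F')\in r^J$ iff $O\models F\sqsubseteq\exists r.F'$. Then $J$ is a model of $O$ and, for $F,D\in\mathcal D$, we have $F\in D^J$ iff $O\models F\sqsubseteq D$.

(iv) Implication from finite ontologies is decidable in polynomial time. □

## 3 Examples of Intersection

**Example 1**: Let $V$ have classes Article, Indexed and Publication, and roles $r$ and $s$. Let $O_1$ have the single constraint Article ⊑ Publication, and $O_2$ the single constraint Indexed ⊑ Publication. The lightweight inclusions common to both theories are all valid. In EL, however, the intersection contains, for every $n$,

$$\exists r^n.\text{Article}\ \sqcap\ \exists r^n.\text{Indexed}\ \sqsubseteq\ \exists r^n.\text{Publication},$$

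where $\exists r^n$ stands for $n$ nested restrictions. Thus, it compares two paths of arbitrary length and asserts a third. □

**Example 2**: One cannot decide $(O_1\cap O_2)\cup O_3$ by cases. Over a common vocabulary, let

$$\Sigma_1=\{A\sqsubseteq B_1\},\qquad \Sigma_2=\{A\sqsubseteq B_2\},\qquad \Sigma_3=\{B_1\sqsubseteq G,\ B_2\sqsubseteq G\}.$$

Both $O_1\cup O_3$ and $O_2\cup O_3$ imply $A\sqsubseteq G$. Now take a single individual that belongs to $A$ only. This interpretation is a product of a model of $O_1$ and a model of $O_2$. It therefore satisfies $(O_1\cap O_2)\cup O_3$, but not $A\sqsubseteq G$. □

## 4 A Model Construction for Intersections

### 4.1 Boards and Channels

A board describes the outcome of repeated copying. Its cells hold data, and its masks select what is copied.

**Definition 3**: Let $K$ be a finite set, whose elements we call *channels*. A *$K$-board* consists of:

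(i) A directed graph, possibly infinite, whose nodes are a *root* $\rho$, *cells* and *masks*. No arc enters $\rho$, successors of cells are cells, and successors of masks are masks.

(ii) A set $\mathit{open}(x)\subseteq K$ for each cell or mask $x$, and a set $\mathit{on}(x)\subseteq \mathit{open}(x)$ for each cell $x$.

(iii) A cell $x*y$ for each cell $x$ and mask $y$, such that:

- (B1) if $x\to x'$ and $y\to y'$, then $x*y\to x'*y'$;
- (B2) if $\rho\to x$ and $\rho\to y$, then $\rho\to x*y$;
- (B3) $\mathit{open}(x)\cap \mathit{open}(y)\subseteq \mathit{on}(x*y)$. □

**Definition 4**: Ontologies $O_1$ and $O_2$ with the same vocabulary $V$ *provide the channels* $K$ iff there are a role $r$ and concepts $A_k,M_k,B_k$ in $V$, for $k\in K$, such that:

(C1) $O_1\models A_k\sqsubseteq B_k$ and $O_2\models M_k\sqsubseteq B_k$.

(C2) Every $K$-board is *realized* by a model $I$ of $O_1\cap O_2$. That is, the nodes are individuals of $I$, and:

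- the $r$-successors of a node in $I$ are exactly its successors in the board;
- $B_k^I$ is exactly the set of cells $x$ with $k\in \mathit{on}(x)$;
- $A_k^I$ contains every cell $x$, and $M_k^I$ every mask $x$, with $k\in \mathit{open}(x)$. □

A *pattern* $C$ is a concept built from $\top$, the role $r$ and the channels, used as classes. We write $C[A]$, $C[M]$ and $C[B]$ for the results of replacing each channel $k$ by $A_k$, $M_k$ and $B_k$, respectively.

**Proposition 2** (Copy rule): Under (C1), for every pattern $C$, we have $O_1\cap O_2\models C[A]\sqcap C[M]\sqsubseteq C[B]$.

**Proof**

By monotonicity, $O_1\models C[A]\sqsubseteq C[B]$ and $O_2\models C[M]\sqsubseteq C[B]$. □

To verify (C2), we use the *triples* of a board. These are $(\rho,\rho,\rho)$ and all $(x,y,z)$, with $x,y\neq\rho$, such that

(a) $y$ is a cell and $z=y$, or

(b) $x$ is a mask and $z=x$, or

(c) $x$ is a cell, $y$ is a mask and $z=x*y$.

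**Proposition 3** (Triples): For each node $x$, $(x,x,x)$ is a triple. If $(x,y,z)$ is a triple, $x\to x'$ and $y\to y'$, then there is a triple $(x',y',z')$ with $z\to z'$.

**Proof**

The first claim follows from (a) and (b). For the second, take $z'=y'$ in case (a), $z'=x'$ in case (b), and $z'=x'*y'$ in case (c), using (B1). For $(\rho,\rho,\rho)$, one of the three cases applies to $x'$ and $y'$. The resulting $z'$ is a successor of $\rho$, by (B2) in case (c). □

### 4.2 Ontologies that Provide Channels

**Proposition 4** (Class hierarchies): Let $V$ consist of $r$ and distinct classes $A_k,M_k,B_k$, for $k\in K$. The ontologies with constraints $\{A_k\sqsubseteq B_k: k\in K\}$ and $\{M_k\sqsubseteq B_k:k\in K\}$ provide the channels $K$.

**Proof**

(C1) is immediate. Given a board, let $I$ be the interpretation on its nodes described in (C2), with $A_k^I$ and $M_k^I$ as small as allowed. Obtain $I_1$ by adding $A_k^I$ to each $B_k$, and $I_2$ by adding $M_k^I$ to each $B_k$. Then $I_i$ is a model of $O_i$.

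We claim that, for each triple $(x,y,z)$, if $x\in D^{I_1}$ and $y\in D^{I_2}$, then $z\in D^I$. By Proposition 3 and induction on $D$, it suffices to consider classes. The root is in no class. In case (a), $I_2$ agrees with $I$ on $y$. In case (b), $I_1$ agrees with $I$ on $x$. In case (c), $D$ must be some $B_k$ with $k\in \mathit{open}(x)\cap \mathit{open}(y)$, and (B3) applies.

Let $C\sqsubseteq D$ be in both theories, and let $x\in C^I$. Then $x$ satisfies $C$, hence $D$, in $I_1$ and $I_2$. The triple $(x,x,x)$ gives $x\in D^I$. □

The next proposition extracts arbitrarily many channels from any disagreement in both directions. We call a role *spare* for $O_1$ and $O_2$ iff it is in their vocabulary but occurs in none of their constraints.

**Proposition 5** (Incomparable ontologies): Incomparable ontologies $O_1$ and $O_2$ with the same vocabulary $V$ and two spare roles $r,s$ provide every finite set $K$ of channels.

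**Proof**

*The concepts.* For $i=1,2$, choose a constraint $L_i\sqsubseteq H_i$ of $O_i$ that the other ontology does not imply. Replace $H_i$ by $L_i\sqcap H_i$. Then $H_i\sqsubseteq L_i$ is valid and $O_i\models L_i\equiv H_i$.

Number the pairs $(k,i)\in K\times\{1,2\}$ from $1$ to $2|K|$. Write $[k,i]C$ for $\exists s.\exists r^j.\exists s.C$, where $j$ is the number of $(k,i)$. Define

$$A_k=[k,1]L_1\sqcap[k,2]H_2,\quad M_k=[k,1]H_1\sqcap[k,2]L_2,\quad B_k=[k,1]H_1\sqcap[k,2]H_2 .$$

Then (C1) holds.

*The interpretation.* Given a board, read its arcs as $r$-arcs and extend it to a *skeleton*. For each node $x\ne\rho$, add an $r$-path $x_0,\dots,x_{2|K|}$ of new nodes and an $s$-arc from $x$ to $x_0$. For $k\in \mathit{open}(x)$ and $i=1,2$, add a new node $x_{k,i}$, a *slot*, as the $s$-successor of $x_j$, where $j$ is the number of $(k,i)$. Give each skeleton node a value:

- $\mathit{val}(x_{k,1})$ is $L_1$ if $x$ is a cell and $k\notin \mathit{on}(x)$, and $H_1$ otherwise;
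- $\mathit{val}(x_{k,2})$ is $L_2$ if $x$ is a mask, and $H_2$ otherwise;
- all other nodes have value $\top$.

Let $J_i$ be the canonical model of $O_i$ on all concepts in $V-\{r,s\}$, with $r$ and $s$ empty. Let $I_i$ be the disjoint union of the skeleton and $J_i$, in which each skeleton node $u$ also receives the classes and outgoing arcs of $\mathit{val}(u)$. Since $r$ and $s$ are spare, $I_i$ is a model of $O_i$.

Define $I$ in the same way from $J_1\times J_2$, using $(\mathit{val}(u),\mathit{val}(u))$. The identity on the skeleton, together with the $i$-th projection, is a homomorphism from $I$ to $I_i$.

*$I$ is a model of $O_1\cap O_2$.* Let $\mathcal T$ contain the triples of the board. For each triple $(x,y,z)\neq(\rho,\rho,\rho)$, let it also contain all $(x_j,y_j,z_j)$, and all $(x_{k,i},y_{k,i},z_{k,i})$ with $k\in \mathit{open}(x)\cap \mathit{open}(y)$. The slot $z_{k,i}$ exists in each of the cases (a), (b) and (c). Then $(u,u,u)\in\mathcal T$ for every skeleton node $u$. Moreover, each $(u,v,w)\in\mathcal T$ satisfies:

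(1) If $u'$ and $v'$ are $t$-successors of $u$ and $v$, where $t\in\{r,s\}$, then $w$ has a $t$-successor $w'$ with $(u',v',w')\in\mathcal T$.

(2) $O_1\models \mathit{val}(w)\sqsubseteq \mathit{val}(u)$ and $O_2\models \mathit{val}(w)\sqsubseteq \mathit{val}(v)$.

Property (1) follows from Proposition 3 and the shape of the skeleton. Property (2) needs checking only for slots.

- For $i=1$, the first inclusion holds since $O_1\models L_1\equiv H_1$. The second holds since $w=v$ in case (a), and $\mathit{val}(w)=H_1$ in cases (b) and (c), the latter by (B3).
- For $i=2$, the second inclusion holds since $O_2\models L_2\equiv H_2$. The first holds since $w=u$ in case (b), and $\mathit{val}(w)=H_2$ in cases (a) and (c).

We show by induction on $D$ that, for $(u,v,w)\in\mathcal T$, if $u\in D^{I_1}$ and $v\in D^{I_2}$, then $w\in D^I$. The cases $\top$ and $\sqcap$ are immediate, and (1) handles $\exists r.D'$ and $\exists s.D'$. Otherwise, $D$ is a class or begins with another role. Then $\mathit{val}(u)\in D^{J_1}$ and $\mathit{val}(v)\in D^{J_2}$, so $D$ uses neither $r$ nor $s$. By (2) and Proposition 1(iii), $\mathit{val}(w)$ satisfies $D$ in both $J_1$ and $J_2$. Hence $w\in D^I$.

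Now let $C\sqsubseteq D$ be in both theories. It holds on $J_1\times J_2$ by Proposition 1(ii). A skeleton node $u\in C^I$ satisfies $C$, hence $D$, in $I_1$ and $I_2$. The triple $(u,u,u)$ gives $u\in D^I$.

*$I$ realizes the board.* Only cells and masks satisfy $\exists s.\exists r.\top$. Such a node $x$ satisfies $[k,i]C$ iff the slot $x_{k,i}$ exists and satisfies $C$. By Proposition 1(ii) and (iii), every slot $x_{k,i}$ satisfies $L_i$. It satisfies $H_i$ iff its value is $H_i$, because one of the two ontologies does not imply $L_i\sqsubseteq H_i$. The conditions in (C2) follow. □

## 5 Complexity of the Operations in EL

### 5.1 Intersection

Let $S,U,Z,U',Z'$ be new classes. We represent numbers by paths. Put $\nu_0(U,Z)=Z$ and $\nu_{n+1}(U,Z)=U\sqcap\exists r.\nu_n(U,Z)$, and define

$$P_n=S\sqcap\exists r.\nu_n(U,Z),\qquad Q_m=S\sqcap\exists r.\nu_m(U',Z').$$

**Theorem 1** (Universality of Intersection): Let $O_1$ and $O_2$ be incomparable ontologies with the same vocabulary and two spare roles $r,s$. From a machine that enumerates a relation $R\subseteq\mathbb N\times\mathbb N$, one can compute a finite ontology $O_R$ such that $E_R=(O_1\cap O_2)\cup O_R$ satisfies:

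(i) If $(n,m)\in R$, then $E_R\models P_n\sqsubseteq Q_m$.

(ii) For each $n$, $E_R$ has a model in which $P_n$ has an instance and no $Q_m$ with $(n,m)\notin R$ has one.

In particular, $E_R\models P_n\sqsubseteq Q_m$ iff $(n,m)\in R$. □

**Corollary 1** (Dichotomy): Let $O_1$ and $O_2$ be finite ontologies with the same vocabulary and two spare roles.

(i) If they are comparable, then $(O_1\cap O_2)\cup O_3\models\sigma$ is decidable in time polynomial in the sizes of the finite ontology $O_3$ and of $\sigma$.

(ii) Otherwise, there is a finite $O_3$ such that the theory of $(O_1\cap O_2)\cup O_3$ is undecidable.

**Proof**

In (i), the intersection is equivalent to the weaker ontology. For (ii), apply Theorem 1 to an undecidable $R$. □

Case (ii) already applies to Example 1. Some assumption on roles is necessary, since over a vocabulary without roles every ontology is equivalent to a finite one.

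When an operation has no finite result, the usual remedy is to allow auxiliary symbols or a richer logic. Neither helps here. Say that a set $\Gamma$ of sentences, possibly with auxiliary symbols, *replaces* $O$ iff, for all finite EL ontologies $O_3=(V_3,\Sigma_3)$ and EL inclusions $\sigma$ without those symbols, $\Gamma\cup\Sigma_3\models\sigma$ exactly when $O\cup O_3\models\sigma$.

**Corollary 2** (No representation): In case (ii) of Corollary 1, no finite $\Gamma$ replaces $O_1\cap O_2$ in any extension of EL in which implication from finite sets of sentences is decidable.

**Proof**

Choose the new classes of $O_3$ outside $\Gamma$. Implication from $\Gamma\cup\Sigma_3$ would decide the theory in Corollary 1(ii). □

### 5.2 Difference

Casanova and Magalhães observe that an inclusion removed by a difference may return as a consequence of those that remain. We control this effect by subtracting from a projection whose theory is known exactly. Difference then acts as negation, while Theorem 1 supplies existential quantification.

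**Theorem 2** (Complexity of the Algebra): Under computable many-one reductions:

(i) For each $d\ge0$, the implication problem for expressions of difference depth at most $d$ is $\Sigma^0_{d+1}$-complete. The lower bound holds for a fixed expression.

(ii) For each $d\geq 0$, equivalence of such expressions is $\Pi^0_{d+2}$-complete.

(iii) The implication problem for all expressions is equivalent to the first-order theory of $(\mathbb N,+,\times)$. □

### 5.3 Cycle-Restricted Ontologies

The ontology $O_R$ forces infinite paths, which many ontologies in use do not. An ontology is *cycle-restricted* iff it implies no inclusion $C\sqsubseteq\exists r_1.\cdots\exists r_n.C$ with $n\geq1$ (Baader et al., 2012). Acyclic terminologies are an example. We call an expression *cycle-restricted* iff the union of all its leaves is.

The class Tower consists of the problems solvable in time bounded by a tower of twos whose height is an elementary function of the input size. Completeness refers to elementary reductions (Schmitz, 2016).

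**Theorem 3** (Cycle-Restricted Expressions): The implication problem for cycle-restricted expressions is Tower-complete. The upper bound allows all four operations. The lower bound holds for $(O_1\cap O_2)\cup O_3\models\sigma$, where $\sigma$ and the constraints of $O_1$ and $O_2$ are inclusions between classes. □

## 6 A Discussion on ALC

In ALC, an intersection retains the disjunctive information that was lost in Example 2. This restores decidability.

**Theorem 4** (The Algebra in ALC): Let constraints and theories be taken in ALC. From an expression $E$ with vocabulary $V$, one can compute a finite set $\Gamma$ of ALC inclusions, using only $V$ and auxiliary classes, whose consequences in $V$ are exactly $\tau[E]$. Implication and equivalence are decidable for all expressions. □

Thus, the very expressions of Theorems 1 and 2 have decidable, though different, theories when their intermediate results are taken in ALC.

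## 7 Related Work

The algebra is due to Casanova and Magalhães (2018) and their earlier coauthors. The closest work on intersection in EL is by Kriegel (2019, 2020). He associates closure operators with ontologies and studies their lattice, whose meet and join correspond to intersection and union.

Bötcher et al. (2019) and Haga et al. (2020) show that the EL consequences of more expressive ontologies may have no finite axiomatization. Their examples already copy paths of unbounded length, and we do not claim that observation. Corollary 2 goes further for intersections, since it excludes every decidable extension of EL. We know of no earlier determination of the complexity of reasoning after such theories are combined.

The other operations have mostly been studied one at a time. Projection is uniform interpolation, and the existence of a finite result is decidable in EL (Lutz et al., 2012) and in ALC (Lutz and Wolter, 2011). Emptiness of the logical difference of finite EL ontologies is also decidable (Lutz and Wolter, 2010; Konev et al., 2012).

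EL is known to become undecidable with role-value maps (Baader, 2003), with quantified concept variables (Hirschbrunn and Kazakov, 2023), and with cyclic networks of imports (Kazakov and Ponomaryov, 2017). Theorem 1 uses no new constructor and no recursion between ontologies, and it applies to every incomparable pair with two spare roles.

Our proofs use the classical encoding of computations by tilings (van Emde Boas, 1997), and nested counters in the tradition of Stockmeyer (1974). Theorem 4 is included for contrast. It assembles known techniques from the study of modularity (Ghilardi et al., 2006; Konev et al., 2009).

## 8 Conclusions

We determined the complexity of the algebra of ontologies in EL. One intersection followed by one union already gives undecidability, and the full algebra is as hard as arithmetic. Cycle-restricted expressions are Tower-complete. A tool that needs complete reasoning with arbitrary expressions can instead take theories in ALC.

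We leave open whether one spare role suffices in Corollary 1, what becomes of the dichotomy when constraints may use $\bot$, and whether the difference of two finite EL ontologies always has a decidable theory.

## Appendix

### Theorem 1 (Universality of Intersection)

**Proof**

(a) **Tiles.** Take a nondeterministic Turing machine with a one-way infinite tape that, on input $n$, can halt with output $m$ iff $(n,m)\in R$. Numbers are written in unary at the left end of an otherwise blank tape. Let $\mathtt a,\mathtt b,\mathtt 1,\mathtt 0$ be letters not used in configurations. Define a length-preserving relation $\vdash$ on words by three kinds of steps:

- from $\mathtt a^n\mathtt b^j$, with $j\geq1$, to the initial configuration for $n$;
- from a configuration to a successor that fits on the same squares;
- from a halting configuration with output $m$ to $\mathtt 1^m\mathtt 0^j$, with $j\geq1$.

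Then $(n,m)\in R$ iff some finite prefix of $\mathtt a^n\mathtt{bbb}\cdots$ is related by $\vdash^*$ to $\mathtt 1^m\mathtt 0^j$ for some $j\geq1$. As usual, $\vdash$ is recognized by a nondeterministic finite automaton over pairs of letters. We say that a transition labeled $(c,c')$ *reads* $c$ and *writes* $c'$.

A *tile* is a transition together with a parity, 0 or 1, and an optional *flag*. The flag is allowed only if the transition enters a final state. A *left tile* is one that leaves the initial state. Define two relations.

- $\mathit{Hor}(t,t')$ holds iff the tiles have the same parity and $t'$ leaves the state that $t$ enters.
- $\mathit{Ver}(t,t')$ holds iff the tiles have opposite parities, both or neither are flagged, and $t'$ reads what $t$ writes. In addition, $\mathit{Ver}(c,t')$ holds if $c\in\{\mathtt a,\mathtt b\}$ and $t'$ reads $c$.

Let $K$ consist of $\mathtt a$, $\mathtt b$ and the tiles. Take $A_k,M_k,B_k$ from Proposition 5.

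(b) **The ontology.** With a new class $Y_t$ for each tile $t$, the constraints of $O_R$ are:

(1) $U\sqsubseteq B_{\mathtt a}$ and $Z\sqsubseteq B_{\mathtt b}\sqcap\exists r.Z$.

(2) $S\sqsubseteq\exists r.Y_t$ for left tiles $t$; $Y_t\sqsubseteq M_t$; and $Y_t\sqsubseteq\exists r.Y_{t'}$ if $\mathit{Hor}(t,t')$.

(3) $B_k\sqsubseteq A_t$ if $\mathit{Ver}(k,t)$.

(4) $B_t\sqsubseteq U'$ if $t$ writes $\mathtt 1$; $B_t\sqcap\exists r.Z'\sqsubseteq Z'$ if $t$ writes $\mathtt 0$; and $B_t\sqsubseteq Z'$ if $t$ writes $\mathtt 0$ and is flagged.

(c) **Part (i).** Let $u_0\vdash\dots\vdash u_h=\mathtt 1^m\mathtt 0^j$ witness $(n,m)\in R$. Let row $0$ be $u_0$. For $i\geq1$, let row $i$ be an accepting run on $(u_{i-1},u_i)$, with parity $i \bmod 2$ and only its last tile flagged. If row $i$ is $k_1\dots k_w$, let $C_i$ be the pattern

$$\exists r.(k_1\sqcap\exists r.(k_2\sqcap\dots\exists r.k_w)).$$

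By (1), $P_n\sqsubseteq C_0[B]$. For $i\geq1$, (2) gives $P_n\sqsubseteq C_i[M]$ and (3) gives $C_{i-1}[B]\sqsubseteq C_i[A]$. By Proposition 2 and induction, $E_R\models P_n\sqsubseteq C_h[B]$. Then (4) gives $P_n\sqsubseteq Q_m$.

(d) **Part (ii).** Fix $n$ and define a board.

- The masks are the tiles, with $\mathit{Hor}$ as arcs and $\mathit{open}(t)=\{t\}$.
- The cells are the tuples $(j;t_1,\dots,t_h)$, where $0\le j\le n$, $h\geq0$ and the $t_i$ are tiles. For such a cell, put $t_0=\mathtt a$ if $j<n$, and $t_0=\mathtt b$ otherwise.
- The successors of this cell are the cells $(\min(j+1,n);t'_1,\dots,t'_h)$ with $\mathit{Hor}(t_i,t'_i)$ for $1\le i\le h$.
- The successors of $\rho$ are the left tiles, and the cells with $j=0$ whose tiles are all left tiles.
- A cell $x$ is *valid* iff, for $1\le i\le h$, either $\mathit{Ver}(t_{i-1},t_i)$ or $t_{i-1}=t_i$. In that case, $\mathit{on}(x)=\{t_h\}$ and $\mathit{open}(x)=\{t_h\}\cup\{t:\mathit{Ver}(t_h,t)\}$. Otherwise both sets are empty.
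- $x*t$ is obtained by appending $t$ to $x$.

(B1) and (B2) are immediate. If $t\in \mathit{open}(x)$, then $x*t$ is valid, which gives (B3).

Take a model of $O_1\cap O_2$ that realizes the board. Interpret $S$ as $\{\rho\}$ and $Y_t$ as $\{t\}$. Among the cells with $h=0$, put those with $j<n$ in $U$ and the remaining one in $Z$. Let $U'$ and $Z'$ be the least sets that satisfy (4). By (C2), constraints (1)–(4) hold, and $\rho$ satisfies $P_n$.

Suppose that $Q_m$ has an instance, necessarily $\rho$. By the minimality of $U'$ and $Z'$, there is a path $\rho\to x_1\to\dots\to x_w$ of valid cells, with $w>m$, whose last tiles write $\mathtt 1^m\mathtt 0^{w-m}$, and in which the last tile of $x_w$ is flagged. These cells have the same height $h\geq1$. Let row $i$ be the sequence of their entries $t_i$.

Row $0$ is a prefix of $\mathtt a^n\mathtt{bbb}\cdots$. Every other row is a run of constant parity from the initial state. Since $x_w$ is valid, all its tiles are flagged, so these runs are accepting. By validity, row $1$ reads row $0$.

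Consider rows $i$ and $i+1$, with $i\geq1$. If their parities agree, then $\mathit{Ver}$ holds at no position, so the rows are equal. Otherwise, equality holds at no position, so row $i+1$ reads what row $i$ writes. Hence row $0$ is related by $\vdash^*$ to $\mathtt 1^m\mathtt 0^{w-m}$, and $(n,m)\in R$. □

### Theorem 2 (Complexity of the Algebra)

**Proof**

(a) **Upper bounds.** By compactness and Proposition 1(iv), the consequences of a $\Sigma^0_{d+1}$ set of inclusions form a $\Sigma^0_{d+1}$ set. This class is closed under union, intersection and restriction to a vocabulary. For $d\geq1$, it contains the differences of $\Sigma^0_d$ sets.

Hence, from an expression of difference depth $d$, one computes a $\Sigma^0_{d+1}$ formula that defines its consequences. This gives the upper bounds in (i) and (iii). Equality of two such sets is a $\Pi^0_{d+2}$ statement, which gives the upper bound in (ii).

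(b) **An auxiliary projection.** Fix $O_1$ and $O_2$ as in Example 1. Let $G$ and $T$ be new classes, let $W=\{S,U',Z',G,r\}$, and let $O$ have the constraints

$$Z'\sqsubseteq T,\qquad U'\sqcap\exists r.T\sqsubseteq T,\qquad S\sqcap\exists r.T\sqsubseteq G.$$

Put $E_{\rm all}=\pi[W](O)$. Its theory contains every $Q_m\sqsubseteq G$. Conversely:

(★) Each $C\sqsubseteq D$ in $\tau[E_{\rm all}]$ follows from those inclusions $Q_m\sqsubseteq G$ for which $Q_m$ has an instance in $\mathit{tree}(C)$.

Indeed, add to $G$ each node of $\mathit{tree}(C)$ that satisfies some $Q_m$. The result is $\mathit{tree}(C^+)$ for a concept $C^+$. By Proposition 1(i), the stated inclusions imply $C\sqsubseteq C^+$. Now interpret $T$ as the set of nodes that satisfy some $\nu_m(U',Z')$. This gives a model of $O$, so the root satisfies $D$. Since $T$ does not occur in $D$, the inclusion $C^+\sqsubseteq D$ is valid.

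(c) **Defining arithmetical sets.** From a $\Sigma^0_{d+1}$ definition of $X\subseteq\mathbb N$, we compute an expression $E^X$ of difference depth $d$ such that

$$E^X\models P_n\sqsubseteq G\quad\text{iff}\quad n\in X.$$

Case 1: $d=0$. Let $R=X\times\{0\}$, and let $E^X$ be the union of $E_R$ with the ontology whose only constraint is $Q_0\sqsubseteq G$. If $n\in X$, use Theorem 1(i). Otherwise, the model in Theorem 1(ii), with $G$ empty, is a countermodel.

Case 2: $d>0$. Write $X=\{n:\exists j\ \langle n,j\rangle\notin X'\}$, where $X'$ is $\Sigma^0_d$ and $\langle\cdot,\cdot\rangle$ is a computable pairing. Obtain $E'$ from $E^{X'}$ by exchanging $U$ with $U'$ and $Z$ with $Z'$. Its vocabulary includes $W$, and $E'\models Q_m\sqsubseteq G$ iff $m\in X'$. Let $R=\{(n,\langle n,j\rangle):n,j\in\mathbb N\}$ and

$$E^X=E_R\cup(E_{\rm all}-E').$$

If $n\in X$, choose $m\notin X'$ with $(n,m)\in R$. Then $E_R\models P_n\sqsubseteq Q_m$, and $Q_m\sqsubseteq G$ is a constraint of the difference.

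If $n\notin X$, let $I$ be the model in Theorem 1(ii), with $G$ empty. Every $Q_m$ with an instance in $I$ has $m\in X'$. Let $C\sqsubseteq D$ be in $\tau[E_{\rm all}]$, and suppose that $C$ has an instance in $I$. By Proposition 1(i), every $Q_m$ with an instance in $\mathit{tree}(C)$ has one in $I$. So $C\sqsubseteq D$ is in $\tau[E']$, by (★).

Therefore, every constraint of $E_{\rm all}-E'$ holds vacuously in $I$. Thus $I$ is a model of $E^X$ that violates $P_n\sqsubseteq G$.

(d) **Lower bounds.** For (i), take a $\Sigma^0_{d+1}$-complete set $X$.

For (ii), obtain $E'$ from $E^X$ by the exchange of classes used above. By (★), $E'$ is equivalent to $E'\cup E_{\rm all}$ iff $X=\mathbb N$. Every $\Pi^0_{d+2}$ sentence can be put in this form.

For (iii), let $\varphi$ be a sentence of arithmetic. Put it in prenex form, and apply (c) to $X=\{n:\varphi\}$. Then $\varphi$ is true iff $E^X\models P_0\sqsubseteq G$. □

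### Theorem 3 (Cycle-Restricted Expressions)

**Proof**

(a) **Upper bound.** Let the input be $E$ and $C\sqsubseteq D$. Let $J$ be the canonical model of the union of the leaves, on the subconcepts of the input. By induction, $J$ is a model of every subexpression. It has no cycle, since $E$ is cycle-restricted.

Treat conjunctions as sets of conjuncts, which changes neither the meaning nor the symbols of a concept. Let $\mathcal C$ be the set of concepts, over the $n$ symbols of the input, that have an instance in $J$. Then $C\in\mathcal C$, and all members of $\mathcal C$ have depth less than $|J|$. The number $c_i$ of concepts of depth at most $i$ satisfies $c_0\le2^n$ and $c_{i+1}\le 2^{n+nc_i}$. So $\mathcal C$ can be listed in time bounded by a tower of polynomial height.

Write $\Gamma|\mathcal C$ for the inclusions of $\Gamma$ with both sides in $\mathcal C$. We claim that, if $J$ satisfies $\Gamma$, $F\in\mathcal C$ and $\Gamma\models F\sqsubseteq F'$, then $\Gamma|\mathcal C\models F\sqsubseteq F'$.

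Let $I$ be a model of $\Gamma|\mathcal C$. An inclusion of $\Gamma$ whose left side is outside $\mathcal C$ holds vacuously in $I\times J$. Every other inclusion of $\Gamma$ belongs to $\Gamma|\mathcal C$, and holds in both factors. So $I\times J$ satisfies $\Gamma$, hence $F\sqsubseteq F'$. Since $F^J\ne\varnothing$, Proposition 1(ii) gives $F^I\subseteq F'^I$.

We can therefore compute $\tau[E']|\mathcal C$ for each subexpression $E'$, from the leaves up. Apply the relevant set operation to the sets already computed, and close the result under consequence within $\mathcal C$ and the vocabulary of $E'$. Finally, test whether $\tau[E]|\mathcal C\models C\sqsubseteq D$. This places the problem in Tower.

(b) **Delay automata.** A *delay automaton* has a finite set of states, including *start* and *stop*, and a function $f$. Its run with delay $N\geq1$ is

$$q_0=\mathit{start},\qquad q_{t+1}=f(q_t,q_{t-N}),$$

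where $q_t$ is a special symbol $\diamond$ for $t<0$. We require that $f$ never returns *start*. The run ends on reaching *stop*, and later $q_t$ are undefined. We need two such automata.

*The counter* stops after more than $2^N$ steps, for every $N$. Its other states are triples of bits (mark, digit, carry), and *start* is read as $(1,0,0)$. Put $f(q,\diamond)=(0,0,0)$. Suppose that $q$ has carry $c$, and that $q'$ has mark $e$ and digit $b$. If $e=c=1$, put $f(q,q')=\mathit{stop}$. Otherwise, put $f(q,q')=(e,\ b\oplus c',\ b\wedge c')$, where $c'=e\vee c$.

Cut the run into rows of length $N+1$, so that $q_{t-N}$ is directly above $q_{t+1}$. The mark identifies the first column. Row $i$ holds $i \bmod 2^{N+1}$ in binary, least significant digit first. The first overflow occurs in row $2^{N+1}$, and the run stops right after that row.

*The simulator* depends on a deterministic one-tape machine and an input $w$. Suppose that $N$ exceeds both $|w|$ and the space used. Let $c_0c_1\dots$ list the successive configurations, each written on $N+1$ squares and preceded by a marker $\#$. Let $c_{-2}$ and $c_{-1}$ be blanks. The local transition rule $g$ of the machine, extended to preserve $\#$, gives

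$$c_t=g(c_{t-N-3},c_{t-N-2},c_{t-N-1})\qquad\text{for } t>N.$$

The state $q_t$ stores $(c_{t-2},c_{t-1},c_t)$ and $\min(t,|w|+1)$. For $1\le t\le N$, the delayed argument is $\diamond$, and the stored position determines $c_t$. For $t>N$, the delayed argument $q_{t-N-1}$ supplies the three arguments of $g$. The simulator stops when $c_t$ carries the accepting state. Thus, it stops iff the machine accepts. Its size is polynomial in $|w|$ and independent of $N$.

Now fix a machine that decides a problem in Tower, and an input $w$. Define levels $0,\dots,\ell$. Level $0$ has the run *start*, *stop*, and we put $N_0=1$. For $0<j<\ell$, level $j$ runs the counter with delay $N_{j-1}$, and $N_j$ is its stopping time. Level $\ell$ runs the simulator with delay $N_{\ell-1}$. Since $N_j>2^{N_{j-1}}$, some $\ell$ elementary in $|w|$ makes this delay large enough. Write $f_j$ and $q^j_t$ for the function and the run of level $j$.

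(c) **The ontologies.** The idea is that a process hands its current state to a new process one level down, which returns it on stopping.

The channels are the tuples $(j,a,q,p)$. Here $j$ is a level, the *payload* $a$ is $\diamond$ or (for $j<\ell$) a state of level $j+1$, $q$ is a state of level $j$, and $p\in\{0,1\}$ is a parity. A pair $(a,q)$ is *ready* iff either $a\ne\diamond$ and $q=\mathit{stop}$, or $a=\diamond$ and $q\ne \mathit{stop}$.

Take $O_1$ and $O_2$ from Proposition 4. With new classes $S$, $G$ and $Y_{j,p}$, the constraints of $O_3$ are:

(5) $S\sqsubseteq\exists r.B_{\ell,\diamond,\mathit{start},0}\sqcap\exists r.Y_{\ell,0}\sqcap\exists r.Y_{\ell,1}$.

(6) $Y_{j,p}\sqsubseteq M_{j,a,q,p}$ and, for $j\geq1$, $Y_{j,p}\sqsubseteq\exists r.Y_{j-1,p}$.

(7) For $j\geq1$: $B_{j,a,q,p}\sqsubseteq\exists r.B_{j-1,q,\mathit{start},p}$ and $B_{j,a,\mathit{start},p}\sqsubseteq\exists r.B_{j-1,\diamond,\mathit{start},p}$.

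(8) $B_{0,a,\mathit{start},p}\sqsubseteq A_{0,a,\mathit{stop},1-p}$.

(9) For $j\geq1$, $q\neq \mathit{stop}$ and $(b,q')$ ready: $B_{j,a,q,p}\sqcap\exists r.B_{j-1,b,q',p}\sqsubseteq A_{j,a,f_j(q,b),1-p}$.

(10) $S\sqcap\exists r.B_{\ell,\diamond,\mathit{stop},p}\sqsubseteq G$.

The expression $E=(O_1\cap O_2)\cup O_3$ has size polynomial in $\ell+|w|$.

It is also cycle-restricted. Given a concept $C$, put all nodes of $\mathit{tree}(C)$ in all classes. Add an $r$-path $e_\ell,\dots,e_0$, where $e_j$ belongs to exactly the classes with first index $j$. Add $r$-arcs from every tree node to every $e_j$. The result is a finite acyclic model of all three ontologies in which $C$ has an instance. So it satisfies no inclusion $C\sqsubseteq\exists r_1.\cdots\exists r_n.C$ with $n\geq1$.

It remains to show that $E\models S\sqsubseteq G$ iff level $\ell$ stops.

(d) **The board.** The cells are the tuples $x=(j,a,t,p)$, where $t\in\mathbb N$ is an *age*. Put $x^+=(j,a,t+1,1-p)$.

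- $\mathit{on}(x)=\{(j,a,q^j_t,p)\}$ if $q^j_t$ is defined, and is empty otherwise. Put $\mathit{open}(x)=\mathit{on}(x)\cup \mathit{on}(x^+)$.
- Cells of level $0$ have no successors. For $j\geq1$, the successors of $x$ are $(j-1,\diamond,t,p)$ and all $(j-1,q^j_u,t-u,p)$ such that $0\le u\le t$ and $q^j_u$ is defined.
- The masks are the pairs $(j,p)$, with arcs $(j,p)\to(j-1,p)$. The open channels of $(j,p)$ are all those of level $j$ and parity $p$.
- The successors of $\rho$ are $(\ell,0)$, $(\ell,1)$ and the cells $x_t=(\ell,\diamond,t,t\bmod2)$.
- $x*y$ is $x$ if $x$ and $y$ have the same parity, and $x^+$ otherwise.

Arcs between cells, and between masks, preserve parity, and $x\to x'$ implies $x^+\to x'^+$. This gives (B1). (B2) holds since $x_t^+=x_{t+1}$. For (B3), note that $\mathit{on}(x)$ and $\mathit{on}(x^+)$ use opposite parities, and a mask retains only its own.

Call a cell $(j,a,t,p)$ *ready* iff $q^j_t$ is defined and $(a,q^j_t)$ is ready. Then:

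(★★) If $j\geq1$ and $q^j_t$ is defined, then $(j,a,t,p)$ has exactly one ready successor. Its payload is $q^j_{t-N}$, where $N=N_{j-1}$.

Indeed, the successor with payload $\diamond$ is ready iff $t<N$. The successor with payload $q^j_u$ and age $t-u$ is ready iff $t-u=N$.

(e) **Level $\ell$ does not stop.** Realize the board. Interpret $S$ as $\{\rho\}$, $Y_{j,p}$ as $\{(j,p)\}$, and $G$ as the empty set. Constraints (5)–(8) hold by construction, since *start* occurs only at age $0$. Constraint (9) holds by (★★), and (10) holds vacuously. Hence $E\not\models S\sqsubseteq G$.

(f) **Level $\ell$ stops.** Read $\mathit{on}(x)$ as its only channel, or as $\top$ if it is empty. By recursion on the level, define the patterns

$$C_x=\mathit{on}(x)\sqcap\mathop{\sqcap}_{x\to x'}\exists r.C_{x'},\qquad D_x=\mathit{on}(x^+)\sqcap\mathop{\sqcap}_{x\to x'}\exists r.D_{x'}.$$

For $x=(j,a,t,p)$, the ontology $O_3$ implies the following inclusions, each by induction on $j$.

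- If $t=0$, then $B_{j,a,\mathit{start},p}\sqsubseteq C_x[B]$, by (7).
- $C_x[B]\sqsubseteq D_x[A]$, by (8), (9) and (★★).
- $Y_{j,1-p}\sqsubseteq D_x[M]$, by (6).
- $D_x[B]\sqsubseteq C_{x^+}[B]$. Indeed, the successors of $x^+$ are the cells $x'^+$ with $x\to x'$ and, if $j\geq1$ and $q^j_{t+1}$ is defined, one cell of age $0$. Constraint (7) and the first item supply the latter.

By (5) and the first item, $E\models S\sqsubseteq\exists r.C_{x_0}[B]$. Suppose that $E\models S\sqsubseteq\exists r.C_{x_t}[B]$. By (5) and the second and third items, $S$ is included in both $\exists r.D_{x_t}[A]$ and $\exists r.D_{x_t}[M]$. Proposition 2 and the last item give $E\models S\sqsubseteq\exists r.C_{x_{t+1}}[B]$. At the stopping time of level $\ell$, constraint (10) yields $E\models S\sqsubseteq G$. □

### Theorem 4 (The Algebra in ALC)

**Proof**

We use three known results. Implication from finite sets of ALC inclusions is decidable. So is the question whether $\Gamma\cup\Gamma'$ and $\Gamma$, both finite, have the same consequences in the vocabulary of $\Gamma$ (Ghilardi et al., 2006). Finally, every interpretation has an $\omega$-saturated elementary extension, and between $\omega$-saturated interpretations, satisfying the same concepts in $V$ is a bisimulation for $V$ (Blackburn et al., 2001, Chapter 2).

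Call a set $\Gamma$ as in the theorem a *presentation* of $E$. Its auxiliary classes may be renamed at will.

(a) **Replacement.** Let $\Gamma$ present $E$, and let $\Delta\cup\{\sigma\}$ avoid the auxiliary classes. We claim that $\Gamma\cup\Delta\models\sigma$ iff $\tau[E]\cup\Delta\models\sigma$. The "if" direction is immediate.

Conversely, let $I$ be an $\omega$-saturated model of $\tau[E]\cup\Delta$ that violates $\sigma$. Let $J$ be an $\omega$-saturated model of $\Gamma$ in which every concept in $V$ that is satisfiable with respect to $\Gamma$ has an instance. Such a model exists because models are closed under disjoint union.

Write $u\sim v$ iff $u\in I$ and $v\in J$ satisfy the same concepts in $V$. Every concept $C$ in $V$ that holds at $u$ has an instance in $J$, since otherwise $C\sqsubseteq\bot$ would be in $\tau[E]$. By saturation, every $u$ has a partner $v$.

Form an interpretation on the pairs $u\sim v$. Read auxiliary classes from $v$, and other classes from $u$. A role of $V$ relates two pairs iff it relates both coordinates. Any other role relates two pairs iff it relates their first coordinates.

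Since $\sim$ is a bisimulation, the first projection is a surjective bisimulation for all non-auxiliary symbols. The second is a bisimulation for the symbols of $\Gamma$. Hence the interpretation satisfies $\Gamma\cup\Delta$ and violates $\sigma$.

(b) **Containment.** Let $\Gamma_i$ present $E_i$, which has vocabulary $V_i$. Take the auxiliary classes disjoint and outside $V_1\cup V_2$, and add tautologies so that all of $V_2$ occurs in $\Gamma_2$. Then $\tau[E_1]\subseteq\tau[E_2]$ iff $V_1\subseteq V_2$ and $\Gamma_2$ implies $\tau[E_1]$. Given $V_1\subseteq V_2$, by (a) the second condition says that $\Gamma_1\cup\Gamma_2$ and $\Gamma_2$ have the same consequences in the vocabulary of $\Gamma_2$. So containment is decidable.

(c) **The operations.** We compute presentations by induction. A leaf presents itself.

Case 1: Union. Two applications of (a) show that $\Gamma_1\cup\Gamma_2$ is a presentation.

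Case 2: Projection over $W$. The classes outside $W$ become auxiliary, and we must eliminate the roles outside $W$. Introduce a new class for each subconcept $\exists h.C$ of $\Gamma_1$ with $h\notin W$. Let $C^\circ$ result from replacing the outermost such subconcepts of $C$ by their classes.

A *type* is a conjunction that contains each subconcept of $\Gamma_1$ or its negation. Let $\Gamma$ state that every individual satisfies $\theta^\circ$ for some type $\theta$ that is satisfiable with respect to $\Gamma_1$. Every model of $\Gamma_1$ expands to a model of $\Gamma$.

Conversely, take a model of $\Gamma$ and empty the roles outside $W$. For each individual $u$, choose such a type $\theta$, and add a disjoint model of $\Gamma_1$ with an instance $v$ of $\theta$. Give $u$ the $h$-successors of $v$, for all $h\notin W$. By induction on the subconcepts $C$ of $\Gamma_1$, $u$ now satisfies $C$ iff it satisfied $C^\circ$. So the result is a model of $\Gamma_1$, and the original individuals satisfy the same concepts in $W$ as before. Hence $\Gamma$ presents the projection.

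Case 3: Intersection. By Case 2, we may assume that both arguments have vocabulary $V=V_1\cap V_2$. Take a new class $X$. Let $\Gamma$ contain:

- $X\sqsubseteq\forall r.X$ and $\neg X\sqsubseteq\forall r.\neg X$, for each role $r$ of $V$;
- $X\sqcap C\sqsubseteq D$, for each $C\sqsubseteq D$ in $\Gamma_1$;
- $\neg X\sqcap C\sqsubseteq D$, for each $C\sqsubseteq D$ in $\Gamma_2$.

The models of $\Gamma$ are the disjoint unions of a model of $\Gamma_1$, marked by $X$, and a model of $\Gamma_2$, where either part may be absent. So $\Gamma$ presents the intersection.

Case 4: Difference. Decide containment by (b). If $\tau[E_1]\subseteq\tau[E_2]$, take $\Gamma=\varnothing$. Otherwise, let $C\sqsubseteq D$ be in $\tau[E_1]-\tau[E_2]$. For every $C'\sqsubseteq D'$ in $\tau[E_1]$, the inclusion $\top\sqsubseteq(\neg C\sqcup D)\sqcap(\neg C'\sqcup D')$ also belongs to this difference. So the difference is equivalent to $E_1$, and $\Gamma_1$ presents it.

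Implication is now decidable by (a), with $\Delta=\varnothing$. For equivalence, bring the two expressions to a common vocabulary, by union with an ontology without constraints, and apply (b) in both directions. □
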